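# Out-of-Distribution Detection using Universal Coding: The Cost of a Coder that Does Not Know the Default Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coding detector decides whether data $x^M$ came from a default distribution $P$ by comparing $-\ln P(x^M)$ with the length of a universal code. We determine how well this can work when the code does not depend on $P$. Let $P$ and the alternative be histogram densities with $m$ bins, at total variation distance at least $\varepsilon$. For fixed error probabilities, large $m$ and small $\varepsilon$, every such detector needs order $m/(\varepsilon^2\ln m)$ samples in the worst case. The bound holds for every coder, and more generally for every fixed score computed from the data and the exact value of $-\ln P(x^M)$. Thresholds may be one- or two-sided and chosen with full knowledge of $P$. We give a matching coder for $\varepsilon\ge(\ln m)^{3/2}/\sqrt m$.

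By comparison, order $\sqrt m/\varepsilon^2$ samples are known to suffice once the data are transformed with the CDF of $P$. A polynomial gap remains for densities between $1/3$ and $3$: for every $\kappa<1$ there is a fixed $\varepsilon$ at which order $m^\kappa$ samples are necessary.

## I. Introduction

Suppose a default density $P$ and IID test data $x^M=(x_1,\ldots,x_M)$ are given, and we must decide if the data are out-of-distribution (OOD). The coding approach computes the default codelength $L_P(x^M)=-\sum_i\ln P(x_i)$ and a universal codelength $\hat L(x^M)$, and raises an alarm when

$$\hat L(x^M)+\tau<L_P(x^M).\tag{1}$$

Abolfazli, Zaeri Amirani, Høst-Madsen, Zhang and Bratincsak [1] construct $\hat L$ for continuous data by weighting maximum entropy coders, among them histograms. They suggest that better coders lead to better detectors. They also argue informally [1, Section III] that a coder ignorant of a complicated $P$ must in effect learn it from the test data. For that reason they map $P$ to a standard distribution before coding.

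We ask how much of the benefit of this transformation can be recovered by improving the coder and the threshold. Redundancy bounds do not settle the question, because a threshold calibrated to $P$ can subtract the redundancy.

Take $P$ and the alternative $Q$ to be histograms with $m$ equal bins and $d_{\rm TV}(P,Q)\ge\varepsilon$, and fix the error probabilities. Our results are as follows.

- For large $m$ and all $\varepsilon$ below a constant, (1) needs $\Omega(m/(\varepsilon^2\ln m))$ samples, for every $P$-independent coder and every threshold $\tau(P)$. The same holds for any fixed score $S(x^M,L_P(x^M))$ compared with a $P$-dependent interval (Theorem 9).
- This order is attained by (1) when $\varepsilon\ge(\ln m)^{3/2}/\sqrt m$ (Theorem 2).
- For each $\kappa<1$ and a sufficiently small fixed $\varepsilon$, these detectors need $\Omega(m^\kappa)$ samples even if both densities lie in $[1/3,3]$ (Theorem 10).

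Learning a histogram takes order $m/\varepsilon^2$ samples, and detection after the CDF transformation takes order $\sqrt m/\varepsilon^2$ [10], [11]. In the range where our bounds match, the best untransformed coder therefore beats learning by exactly a logarithmic factor.

### A. Related Work

Tests of the form (1) include Atypicality [2], Hoeffding's test [3], and the compression tests of Ziv [4] and of Ryabko and Astola [5]. The classical guarantees for such tests concern a fixed alphabet and $M\to\infty$. Our lower bound also covers the typicality test [6] and the compressor-corrected likelihood of [7], summed over a batch.

Failures of particular tests are known. Balakrishnan and Wasserman [9] discuss the poor power of classical tests for large multinomials. Caterini and Loaiza-Ganem [8] explain that an alternative of lower entropy can cancel the increase in $L_P$ caused by mismatch, a mechanism we use. We know of no earlier sample size bound, beyond the general $\sqrt m/\varepsilon^2$ bound [10], that covers all coders with calibrated thresholds.

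The rate $m/\ln m$ is familiar from entropy estimation [12]–[14]. Our upper bound is a short application of that theory, and our lower bound borrows its use of nearly equal Poisson mixtures. The estimation lower bounds do not apply to a detector as they stand. Its threshold is an arbitrary function of $P$, and it receives an exact real number, $L_P(x^M)$, that depends on both $P$ and the data. Lemmas 5 and 6 deal with these two obstacles.

Both lemmas use the fact that a small class of tests cannot tell a distribution from an empirical version of it. This idea also appears in work on generative networks [15] and on bounded distinguishers [16].

## II. Methodology

Let $\mathcal P_m$ be the set of positive densities on $[0,1)$ that are constant on each of $m$ equal bins. A *detector* is a family of sets $R_P\subset[0,1)^M\times\mathbb R$. It declares the data OOD when $(x^M,L_P(x^M))\in R_P$.

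Fix $0<\alpha<\beta<1$. The detector is *$\varepsilon$-reliable* on a class of densities if, for all $P,Q$ in the class with $d_{\rm TV}(P,Q)\ge\varepsilon$, it has $P_{FA}\le\alpha$ on data from $P$ and $P_D\ge\beta$ on data from $Q$.

Every test can be written in this form, so we need a measure of how much the detector knows about $P$ apart from the codelength. Its *dimension* is the Vapnik–Chervonenkis (VC) dimension of $\mathcal R=\{R_P\}$. There are two main examples.

- The test (1), with any fixed $\hat L$ and any function $\tau(P)$, has nested regions and so has dimension at most 1. This includes the selection and weighting detectors of [1] when they are run on untransformed data with a fixed list of statistics.
- The test $S(x^M,L_P(x^M))\notin I(P)$, with any fixed real function $S$ and any intervals $I(P)$, has dimension at most 2.

All of these objects may depend on $m$, $M$ and $\varepsilon$. They may also depend on an independent random seed, and then the dimension bound is required for each seed. We assume that the decision is jointly Borel in all its arguments, so that the suprema below are universally measurable.

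Write $\|\mu\|_{\mathcal R}=\sup_{R\in\mathcal R}|\mu(R)|$. We need Dudley's form of the VC inequality.

**Lemma 1** ([17, Section 8.3]). *Let $\mathcal R$ have VC dimension at most $v$, where $v\ge1$. If $y_1,\ldots,y_r$ are independent with laws $\mu_1,\ldots,\mu_r$, then for an absolute constant $C$,*

$$E\Big\|\frac1r\sum_{j=1}^r(\delta_{y_j}-\mu_j)\Big\|_{\mathcal R}\le C\sqrt{v/r}.$$

The lemma is usually stated for identical laws, but its proof uses only independence. Symmetrization reduces it to a Rademacher average, which is bounded for every fixed configuration of points.

### A. Coding

We begin with what can be achieved. The idea is to use a coder whose redundancy is nearly the same for all sources, so that one threshold removes it.

**Theorem 2.** *There is a constant $C_1=C_1(\alpha,\beta)$ with the following property. If $m\ge3$, $(\ln m)^{3/2}/\sqrt m\le\varepsilon\le1$ and $M\ge C_1m/(\varepsilon^2\ln m)$, then some coder and threshold, both independent of $P$, make (1) $\varepsilon$-reliable on $\mathcal P_m$.*

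*Proof.* By [13, Theorem 1], when $M$ exceeds a constant times $m/\ln m$, the entropy of a distribution on $m$ symbols can be estimated with mean square error at most

$$C\Big(\frac{m^2}{M^2\ln^2m}+\frac{\ln^2m}{M}\Big).$$

Apply such an estimator to the bin counts and subtract $\ln m$. This gives an estimator $\hat h$ of differential entropy.

Every probability vector of length $m$ satisfies $\sum p_i\ln^2p_i\le C\ln^2m$, as is seen by splitting the sum at $p_i=m^{-2}$. Hence for every $G\in\mathcal P_m$, Chebyshev's inequality gives

$$\Pr\nolimits_G\big(|L_G-M\hat h|\ge M\varepsilon^2/4\big)\le C\Big(\frac{m^2}{M^2\varepsilon^4\ln^2m}+\frac{\ln^2m}{M\varepsilon^4}\Big)\le C\big(C_1^{-2}+C_1^{-1}\big).\tag{2}$$

Put $\hat L=M\hat h+c_0$, with $c_0$ chosen so that $e^{-\hat L}$ integrates to one, and put $\tau=M\varepsilon^2/4-c_0$. Then (1) reads $L_P-M\hat h>M\varepsilon^2/4$, and (2) with $G=P$ bounds $P_{FA}$.

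Under $Q$, write $L_P-M\hat h=(L_P-L_Q)+(L_Q-M\hat h)$. Since $\int\sqrt{PQ}\le\sqrt{1-\varepsilon^2}$, Markov's inequality applied to $e^{-(L_P-L_Q)/2}$ gives

$$\Pr\nolimits_Q\big(L_P-L_Q\le M\varepsilon^2/2\big)\le e^{-M\varepsilon^2/4}.$$

Together with (2) for $G=Q$, this bounds $1-P_D$. Both bounds are small enough when $C_1$ is large. ∎

### B. Histogram

For the converse we build a random pair of histograms from three kinds of bins.

- *Signal* bins make $Q$ far from $P$, and thereby raise the mean of $L_P$.
- *Compensating* bins lower that mean again, in a way that the bin counts do not reveal.
- *Noise* bins hide the remaining information in the exact value of $L_P$.

The compensating bins use a pair $(w,w')$ of positive random variables, whose law does not depend on $m$, such that

$$Ew=Ew'\le1,\qquad E[w^4+w'^4+\ln^4w]<\infty,\qquad \gamma:=E[(w'-w)\ln w]>0.\tag{3}$$

Let $\Delta(s)$ be the total variation distance between the mixtures $E\,\mathrm{Poi}(sw)$ and $E\,\mathrm{Poi}(sw')$. We also need a sequence $s=s_m$ with

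$$s\to0,\qquad ms\to\infty,\qquad m\Delta(s)\to0.\tag{4}$$

Such pairs are constructed in Sections III and IV.

Fix $\delta>0$ and $0<\theta\le\min(1/4,\gamma/10)$. Let $0<\eta\le\sqrt\theta$, let $\mathcal R$ have VC dimension at most $v$, where $v\ge1$, and suppose

$$\frac{\delta^2}{\eta^2}\le M\le\frac{\theta^2ms}{12v\eta^2}.\tag{5}$$

In this subsection $C$ denotes constants that depend only on the law of $(w,w')$. We take $m$ large, and $o(1)$ terms vanish as $m\to\infty$ uniformly in $\eta$, $v$, $M$ and $\mathcal R$. Set

$$n=\lfloor m/5\rfloor\ge m/6,\qquad B=\theta/\eta^2\ge1,\qquad b=2B\eta\ln\frac{1+\eta}{1-\eta}\le5\theta.$$

We first couple the bin weights under $P$ and $Q$ so that they can produce the same counts.

**Lemma 3.** *For large $m$ the following couplings exist.*

*(a) There are uniform signs $\sigma,\sigma'$ with $p:=\Pr(\sigma\ne\sigma')\ge1/2$, together with one pair of counts. Given $\sigma$, the counts are independent Poisson with means $sB(1+\eta\sigma)$ and $sB(1-\eta\sigma)$. The same statement holds with $\sigma'$ in place of $\sigma$.*

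*(b) There is a vector $(\tilde w,\tilde w',N,N')$ in which $\tilde w$ and $\tilde w'$ have the laws of $w$ and $w'$, $N$ is $\mathrm{Poi}(s\tilde w)$ given $\tilde w$, and $N'$ is $\mathrm{Poi}(s\tilde w')$ given $\tilde w'$. Moreover,*

$$\Pr(N\ne N')\le\Delta(s),\qquad \tilde\gamma:=E[(\tilde w'-\tilde w)\ln\tilde w]\in[\gamma/2,2\gamma].$$

*Proof.* (a) Let $V_+,V_-$ be the two laws of the counts. We have $D(V_+\|V_-)=sb$, so by Pinsker's inequality their overlap $V=\min(V_+,V_-)$ has mass at least $1/2$. Assign the measure $V/2$ on counts to each of the sign patterns $(+,-)$ and $(-,+)$. Assign $(V_\sigma-V)/2$ to the pattern $(\sigma,\sigma)$. This has the required marginals.

(b) Let $\pi$ be the law of $(w,w')$. Place the measure $e^{-s(w+w')}\pi(dw,dw')$ on the event $N=N'=0$. Its mass is at least $1-2s$. Its marginals are dominated by the required laws of $(\tilde w,N)$ and $(\tilde w',N')$, so it can be subtracted from both.

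The two remainders have equal mass, and their count marginals have the same difference as the two Poisson mixtures. Couple these count marginals maximally, and draw each weight from its remainder conditionally on its count. This gives $\Pr(N\ne N')=\Delta(s)$.

The law of $(\tilde w,\tilde w')$ and $\pi$ share a component of mass at least $1-2s$. By (3), the function $(w'-w)\ln w$ has second moment at most $C$ under every coupling of the marginals. Cauchy–Schwarz now gives $|\tilde\gamma-\gamma|\le C\sqrt s$. ∎

We assign weights $a_i$ and $a_i'$ to the bins in independent blocks, at fixed positions.

| Blocks | Number | Weights $a$ | Weights $a'$ |
|---|---|---|---|
| Signal pairs | $n$ | $B(1+\eta\sigma),\ B(1-\eta\sigma)$ | $B(1+\eta\sigma'),\ B(1-\eta\sigma')$ |
| Noise pairs | $n$ | $1+u,\ 1-u$ | $1+u,\ 1-u$ |
| Compensating bins | $n_1=\lfloor npb/\tilde\gamma\rfloor$ | $\tilde w$ | $\tilde w'$ |
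| Other bins | $m-4n-n_1$ | $1$ | $1$ |

Here $u$ has density $\varphi(u)=2\cos^2(\pi u)$ on $(-1/2,1/2)$. The blocks fit because $n_1\le10\theta n/\gamma\le n$.

Let $Z_P=\sum a_i$ and $Z_Q=\sum a_i'$. On bin $i$, define $P=ma_i/Z_P$ and $Q=ma_i'/Z_Q$. Neither normalizer depends on the noise variables.

Put $h_i=\ln(a_i/B)$ on signal bins, $h_i=\ln a_i$ on compensating bins, and $h_i=0$ elsewhere. Define

$$A_P=\sum a_ih_i,\qquad A_Q=\sum a_i'h_i,\qquad \bar A=EA_P,\qquad \bar Z=EZ_P=EZ_Q.$$

**Lemma 4.** *For $G\in\{P,Q\}$ we have $Z_G\ge mB/3$, and*

$$\bar Z\le mB,\qquad |\bar A|\le Cm,\qquad E(Z_G-\bar Z)^2+E(A_G-\bar A)^2\le Cm,\qquad E\sum(a_i+a_i')h_i^2\le C\theta m.$$

*With probability $1-o(1)$, both $Z_P,Z_Q\le2mB$ and $d_{\rm TV}(P,Q)\ge\eta/20$.*

*Proof.* The signal bins have total weight $2nB\ge mB/3$, and every other bin has mean weight at most 1. Only the compensating bins contribute to the variance of $Z_G$.

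A signal pair contributes a number in $[0,2\theta]$ to $A_P$. It contributes the same number to $A_Q$, less $b$ if $\sigma\ne\sigma'$. Hence

$$|EA_Q-EA_P|=|n_1\tilde\gamma-npb|\le2\gamma.$$

The contributions of the blocks are independent and have bounded second moments, which gives the bounds on $\bar A$ and $A_G$. On signal bins $|h_i|\le2\eta$. Together with $n_1\le C\theta m$, this gives the last moment bound.

By Chebyshev's inequality, with probability $1-o(1)$ we have $Z_P,Z_Q\le2mB$, and at least $0.3n\ge m/20$ signal pairs have $\sigma\ne\sigma'$. Each such pair contributes at least $B\eta(1/Z_P+1/Z_Q)\ge\eta/m$ to the total variation distance. ∎

The analysis uses $r=\lceil v/\theta\rceil$ batches of $M$ samples. With $\lambda=M/\bar Z$, condition (5) gives

$$\sqrt{v/r}\le\sqrt\theta,\qquad rM\le smB/6,\qquad r\lambda\le s/2,\qquad \lambda m\ge\delta^2/\theta.\tag{6}$$

Next we define a simulated codelength, which can be generated without knowing $P$. Let $\xi$ be such that $e^\xi$ has density $y\varphi(y-1)$ on $(1/2,3/2)$. Let $\mu=E\xi$, and let $W_k$ be a sum of $k$ independent copies of $\xi-\mu$. For a batch $x$ with $J$ samples in signal bins and $K$ samples in noise bins, put

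$$g(x)=M\ln(\bar Z/m)-\lambda\bar A-J\ln B-\mu K,$$

and let $\Lambda_x$ be the law of $g(x)-W_K$.

Given the weights, and for $x\sim G^M$, we compare two laws:

- $\Pi_G$ is the law of $(x,L_P(x))$, which is what the detector receives.
- $\Gamma_G$ is the law of $(x,\ell)$ with $\ell\sim\Lambda_x$.

The law $\Pi_Q$ depends on both $P$ and $Q$, whereas $\Gamma_Q$ depends only on $Q$.

**Lemma 5.** *For $G\in\{P,Q\}$,*

$$E\|\Pi_G-\Gamma_G\|_{\mathcal R}\le C(\sqrt\theta+\theta/\delta^2)+o(1).$$

*Proof.* Given the weights, draw $r$ independent batches from $G^M$. In the first three steps $x$ is any one of these batches. We regard $a$ and $h$ as functions on $[0,1)$.

*Step 1: the codelength outside the noise bins.* By the definition of $P$,

$$L_P(x)=g(x)+U-\sum_{x_i\text{ in noise bins}}(\ln a(x_i)-\mu),\qquad U=M\ln\frac{Z_P}{\bar Z}-\sum_{i=1}^Mh(x_i)+\lambda\bar A.\tag{7}$$

Since $Z_P\ge\bar Z/3$, the first term of $U$ is at most $3\lambda|Z_P-\bar Z|$ in absolute value. Given the weights, $\sum h(x_i)$ has mean $MA_G/Z_G$ and variance at most $3\lambda\sum(a_i+a_i')h_i^2$. Also,

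$$\Big|\frac{MA_G}{Z_G}-\lambda\bar A\Big|\le3\lambda|A_G-\bar A|+\lambda\frac{|\bar A|}{Z_G}|Z_G-\bar Z|.$$

Lemma 4 and $\lambda\le s$ therefore give

$$E|U|\le C\sqrt{\lambda m}\,(\sqrt\theta+\sqrt s).\tag{8}$$

*Step 2: collisions in the noise bins.* Call a sample *solitary* if it lies in a noise pair that contains none of the other $rM-1$ samples. Let $K_0$ be the number of solitary samples in $x$. Let $Y$ be the part of the sum in (7) that comes from the other $K-K_0$ noise samples.

Let $T$ count the ordered pairs of distinct samples that share a noise pair and whose first member belongs to $x$. Each noise pair has probability $2/Z_G\le6/\bar Z$, so

$$ET\le36nr\lambda^2\le Cs\lambda m,\qquad K-K_0\le T.$$

Condition on the weights outside the noise pairs and on which block contains each sample. This reveals nothing about the noise variables. Under this conditioning each term of $Y$ has the law of $\xi-\mu$, which is bounded and centered, and terms from different pairs are independent. Thus $EY^2\le C\,ET$, and

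$$E|Y|+E\sqrt{K-K_0}\le C\sqrt{s\lambda m}.\tag{9}$$

When $Z_G\le2mB$, the variable $K$ is conditionally binomial with mean at least $\lambda m/18$. Chebyshev's inequality for $K$ and Markov's inequality for $T$ give

$$\Pr(K_0<\lambda m/72)\le\frac C{\lambda m}+o(1).\tag{10}$$

*Step 3: smoothing by the solitary samples.* Let $\mathcal F$ be generated by all $rM$ samples and all the weights, except the weights of the noise pairs that contain a solitary sample.

Because $Z_G$ does not depend on the noise variables, Bayes' rule factors over the noise pairs. Given $\mathcal F$, the weights of the bins containing solitary samples are therefore independent, each with density $y\varphi(y-1)$. It follows that the codelengths of the $r$ batches are conditionally independent. The conditional law of $L_P(x)$ is that of

$$g(x)+U-Y-W_{K_0},$$

where $g(x)$, $U$, $Y$ and $K_0$ are $\mathcal F$-measurable. Call this law $\Lambda'_x$.

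The square root of the density of $\xi$ is Lipschitz on $\mathbb R$ and has compact support. The squared Hellinger distance between $\xi$ and $\xi+t$ is therefore at most $Ct^2$. Shift each of $k$ summands by $t/k$, and use subadditivity of squared Hellinger distance for products. This gives

$$d_{\rm TV}(W_k,W_k+t)\le C|t|/\sqrt k.$$

Now $W_K$ is distributed as $W_{K_0}$ plus an independent term whose mean absolute value is at most $C\sqrt{K-K_0}$. For $K_0\ge1$ we obtain

$$d_{\rm TV}(\Lambda'_x,\Lambda_x)\le C\,\frac{|U|+|Y|+\sqrt{K-K_0}}{\sqrt{K_0}}.$$

By (6) and (8)–(10),

$$E\,d_{\rm TV}(\Lambda'_x,\Lambda_x)\le C(\sqrt\theta+\theta/\delta^2)+o(1).\tag{11}$$

*Step 4: passing to the laws.* For each batch $x$, draw $\ell_x\sim\Lambda_x$ independently. With sums taken over the $r$ batches, consider the chain of measures

$$\Pi_G,\quad\frac1r\sum\delta_{(x,L_P(x))},\quad\frac1r\sum\delta_x\otimes\Lambda'_x,\quad\frac1r\sum\delta_x\otimes\Lambda_x,\quad\frac1r\sum\delta_{(x,\ell_x)},\quad\Gamma_G.$$

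The expected $\|\cdot\|_{\mathcal R}$ distance across the middle link is bounded by (11). Across each of the other four links it is at most $C\sqrt\theta$ by Lemma 1. We apply that lemma conditionally on the weights for the first and last links, on $\mathcal F$ for the second, and on the batches for the fourth. ∎

The codelength can thus be replaced by its simulation. It remains to show that the data alone do not separate $P$ from $Q$.

**Lemma 6.** $E\|\Gamma_P-\Gamma_Q\|_{\mathcal R}\le C\sqrt\theta+o(1)$.

*Proof.* Generate the weights together with the counts of Lemma 3. On the noise bins and the other bins, where $a_i=a_i'$, use a common $\mathrm{Poi}(sa_i)$ count. We obtain count vectors $(N_i)$ and $(N_i')$ that differ with probability at most $m\Delta(s)$. Given $a$, the $N_i$ are independent $\mathrm{Poi}(sa_i)$. Given $a'$, the $N_i'$ are independent $\mathrm{Poi}(sa_i')$.

Place $N_i$ uniform points in bin $i$ and put all the points in random order. Keep the first $rM$, adding fresh samples from $P$ if there are too few. Given $a$, the result is an IID sample from $P$. Divide it into $r$ batches, and attach an independent $\ell\sim\Lambda_x$ to each batch $x$.

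Do the same with $(N_i')$ and $Q$, using the same random choices whenever the count vectors agree and their total is at least $rM$. By (6), $sZ_P\ge2rM$, so the total falls short with probability at most $12/(sm)$. The two resulting empirical measures therefore coincide except with probability $m\Delta(s)+12/(sm)=o(1)$.

Conditionally on $a$, the first is the empirical measure of $r$ independent draws from $\Gamma_P$. Conditionally on $a'$, the second is the empirical measure of $r$ independent draws from $\Gamma_Q$. Apply Lemma 1 to each under its own conditioning, and use the triangle inequality. ∎

Let $\mathcal P_m^{\rm b}$ be the set of densities in $\mathcal P_m$ with values in $[1/3,3]$.

**Proposition 7.** *Assume (3) and (4). There are $\theta\in(0,1/4]$ and $m_0$, depending only on $\beta-\alpha$, the law of $(w,w')$ and the sequence $s_m$, with the following property. For $m\ge m_0$, $v\ge1$ and $0<\varepsilon\le\sqrt\theta/20$, every detector of dimension at most $v$ that is $\varepsilon$-reliable on $\mathcal P_m$ has*

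$$M>\frac{\theta^2ms}{4800\,v\varepsilon^2}.$$

*If $w,w'\in[1/2,3/2]$ and $\varepsilon=\sqrt\theta/20$, reliability on $\mathcal P_m^{\rm b}$ is enough.*

*Proof.* Take $\delta=(\beta-\alpha)/3$ and $\eta=20\varepsilon$. We first verify the left inequality in (5). Let $P$ be uniform. Let $Q$ equal $1+3\varepsilon$ on $\lfloor m/2\rfloor$ bins, $1-3\varepsilon$ on equally many, and 1 on any remaining bin. Both lie in $\mathcal P_m^{\rm b}$, with $d_{\rm TV}(P,Q)\ge\varepsilon$ and $D(Q\|P)\le9\varepsilon^2$. Reliability and Pinsker's inequality give $(3\delta)^2\le9M\varepsilon^2/2$, so $M\eta^2\ge\delta^2$.

If the conclusion fails, the right inequality in (5) holds too. For the random pair constructed above, Lemmas 5 and 6 then give

$$E\|\Pi_P-\Pi_Q\|_{\mathcal R}\le C(\sqrt\theta+\theta/\delta^2)+o(1).$$

Choose $\theta$ small and then $m_0$ large, so that this is at most $\delta$. The law of the pair does not depend on $\mathcal R$, so the bound survives averaging over the detector's seed.

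By Lemma 4, $d_{\rm TV}(P,Q)\ge\varepsilon$ with probability at least $1/2$. On that event, reliability gives $\Pi_Q(R_P)-\Pi_P(R_P)\ge3\delta$ on average over the seed. The expectation is then at least $3\delta/2$, a contradiction.

Under the last assumption, $B=1$ and all weights lie in $[1/2,3/2]$. Hence $P,Q\in\mathcal P_m^{\rm b}$. ∎

## III. Transformations

To measure what the transformation in [1] gains, we need a pair $(w,w')$ that allows $s$ to be as large as $1/\ln m$. We perturb a heavy-tailed density by an oscillating function, an idea that goes back to Stieltjes [18]. The perturbation lowers the entropy of the histogram to first order, while the mismatch it creates is of second order.

**Lemma 8.** *There is a pair $(w,w')$ that satisfies (3), and satisfies (4) with $s=1/(32\ln m)$.*

*Proof.* For $y>0$ let

$$\nu(y)=9(1+y)^{-10},\qquad f(y)=c_1\cos(11y)\Big(\frac{\sin y}y\Big)^{10},\qquad c_1=9\cdot2^{-10}.$$

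Then $|f|\le\nu$. Let $\Omega$ be 11 plus a sum of ten independent variables uniform on $[-1,1]$. We have $\Omega\ge1$ and $f(y)=c_1E\cos(\Omega y)$. So for $\operatorname{Re}\zeta>0$,

$$\Phi(\zeta):=\int_0^\infty e^{-\zeta y^2}f(y)\,dy=\frac{c_1}2\sqrt{\frac\pi\zeta}\;Ee^{-\Omega^2/(4\zeta)}.\tag{12}$$

On the positive axis $\Phi$ is positive, and it vanishes faster than every power as $\zeta\downarrow0$. By dominated convergence, $\int f=\int y^2f=0$.

For $w\ge0$ we have the identity

$$w\ln w=\int_0^\infty\big(e^{-\zeta w}-1+w(1-e^{-\zeta})\big)\zeta^{-2}\,d\zeta.$$

Indeed, both sides vanish at 0 and 1 and have second derivative $1/w$. For each $w$ the integrand has constant sign, so Fubini's theorem applies and gives

$$c_2:=\int_0^\infty y^2\ln(y^2)f(y)\,dy=\int_0^\infty\Phi(\zeta)\zeta^{-2}\,d\zeta>0.$$

For $0<t\le1/2$, let $y$ and $y'$ have densities $\nu$ and $\nu+tf$, coupled through their quantiles. Put $w=y^2$ and $w'=y'^2$. Then $Ew=Ew'=1/28$, and the moments in (3) are finite.

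The odds function of $\nu$, that is, its CDF divided by its tail, is $O_\nu(y)=(1+y)^9-1$. Since $|f|\le\nu$, the odds function of $\nu+tf$ is within a factor $(1+t)/(1-t)$ of $O_\nu$. Since $O_\nu(y)/y$ is increasing,

$$\Big|\ln\frac{w'}w\Big|\le2\,\Big|\ln\frac{O_\nu(y')}{O_\nu(y)}\Big|\le2\ln\frac{1+t}{1-t}\le5t.$$

It follows, with an absolute constant $C$, that

$$E[(w'-w)\ln w]=E[w'\ln w'-w\ln w]-E\Big[w'\ln\frac{w'}w-w'+w\Big]\ge c_2t-Ct^2.\tag{13}$$

Fix $t$ small enough that this is positive. Then (3) holds.

It remains to bound $\Delta(s)$. The difference of the two Poisson mixtures at $j$ is $td_j$, where

$$d_j=\int_0^\infty e^{-sy^2}\frac{(sy^2)^j}{j!}f(y)\,dy,\qquad \sum_jd_jz^j=\Phi(s(1-z))\quad(|z|<1).$$

In the unit disk $\operatorname{Re}\frac1{1-z}\ge\frac12$, so (12) gives

$$|\Phi(s(1-z))|\le Cs^{-1/2}|1-z|^{-1/2}e^{-1/(8s)}.$$

The averages of $|1-z|^{-1/2}$ over circles $|z|=\rho<1$ are uniformly bounded. Cauchy's formula with $\rho\uparrow1$ yields $|d_j|\le Cs^{-1/2}e^{-1/(8s)}$ for all $j$.

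We also have $\sum j|d_j|\le s\int y^2|f|\le s$. Use the first bound for $j\le e^{1/(16s)}$ and the second for larger $j$. This gives

$$\Delta(s)\le Cs^{-1/2}e^{-1/(16s)}=O\big(m^{-2}\sqrt{\ln m}\big),$$

which proves (4). ∎

**Theorem 9.** *There are $c,\varepsilon_0>0$ and $m_0$, depending only on $\beta-\alpha$, with the following property. For $m\ge m_0$, $0<\varepsilon\le\varepsilon_0$ and $v\ge1$, every possibly randomized detector of dimension at most $v$ that is $\varepsilon$-reliable on $\mathcal P_m$ has*

$$M\ge\frac{c\,m}{v\,\varepsilon^2\ln m}.$$

*If in addition $\varepsilon\ge(\ln m)^{3/2}/\sqrt m$, the optimal sample size of (1), over all $P$-independent coders and all thresholds $\tau(P)$, is $\Theta(m/(\varepsilon^2\ln m))$, with constants depending on $\alpha$ and $\beta$.*

*Proof.* Insert Lemma 8 into Proposition 7. For the second statement, take $v=1$ and use Theorem 2. ∎

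Diakonikolas, Kane and Nikishkin [11] show that $O(\sqrt m/\varepsilon^2)$ samples suffice to test identity for densities with $m$ constant pieces. Their test first stretches the domain so that $P$ becomes uniform, which is the CDF transformation. It then applies fixed tests to regular histograms.

By Theorem 9, omitting the transformation in favor of a $P$-independent coder costs a factor of order at least $\sqrt m/\ln m$ in the worst case. A longer list of statistics, better weighting and exact calibration cannot remove this factor.

## IV. Bounded Default Model, $P$

The densities used in Theorem 9 take both very small and very large values. Most of the gap persists when the densities are bounded above and below.

**Theorem 10.** *For every $0<\kappa<1$ there are $\varepsilon,c>0$ and $m_0$, depending only on $\kappa$ and $\beta-\alpha$, with the following property. For $m\ge m_0$ and $v\ge1$, every detector of dimension at most $v$ that is $\varepsilon$-reliable on $\mathcal P_m^{\rm b}$ has $M\ge c\,m^\kappa/v$.*

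*Proof.* Choose an integer $d\ge3$ with $1-1/(d-1)\ge\kappa$. Let $\psi$ be the Legendre polynomial of degree $d$, rescaled to $[1/2,3/2]$. It satisfies $|\psi|\le1$ and is orthogonal to all polynomials of lower degree.

The $d$-th derivative of $w\ln w$ has constant sign, so Rodrigues' formula and integration by parts give $\int w\ln w\,\psi(w)\,dw\ne0$. Choose the sign of $\psi$ so that this integral is positive, and call it $c_2$.

Let $w$ be uniform on $[1/2,3/2]$ and let $w'$ have density $1+t\psi$, coupled through their quantiles. Then $Ew=Ew'=1$ and $|w'-w|\le t$. Hence (13) holds again, and (3) follows for a small fixed $t$.

Expand each Poisson probability as

$$e^{-sw}\frac{(sw)^j}{j!}=\sum_{k\ge0}\frac{(-1)^k(sw)^{j+k}}{j!\,k!}.$$

The terms with $j+k<d$ have the same expectation under $w$ and $w'$. Therefore $\Delta(s)\le\sum_{k\ge d}(3s)^k/k!=O(s^d)$, and (4) holds with $s=m^{-1/(d-1)}$. The last part of Proposition 7 completes the proof. ∎

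## V. Conclusion, Limitations, and Future Work

We found the optimal order of the sample size for detectors that compare the default codelength with a $P$-independent code. For $m$-bin histograms with $m$ large and $(\ln m)^{3/2}/\sqrt m\le\varepsilon\le\varepsilon_0$, it is $m/(\varepsilon^2\ln m)$. Nonlinear scores and two-sided calibrated thresholds do not change this order. The informal argument for transformations in [1] is therefore correct up to one logarithm, and that logarithm is all that a better coder can gain.

The lower bounds are worst-case statements, so they do not predict performance for a particular $P$. They do not apply to detectors that receive the individual values $P(x_i)$ instead of their product. The lower bound holds for arbitrarily small $\varepsilon$, but we have matched it only in the range above. We make no claim that the dependence on $v$ is optimal.

A natural next case is the Gaussian model of [1]. There the transformation is whitening, and estimation of the log-determinant should take the place of entropy estimation.
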